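# Depth and Concentration of Strategically Formed Supply Chain Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the supply chain formation game of Amelkin and Vohra, each firm produces successfully with probability $\lambda$, prices clear the market of every tier, and buyers pay for links and for congestion at their suppliers. We ask how many tiers a non-empty pure equilibrium can have when the linking cost is positive.

Without congestion, it has at most two. With congestion, $T$-tier equilibria made up of arbitrarily small firms exist for suitable costs if $\lambda^{T-1}(1+\lambda)>1$, and do not exist if $\lambda^{T-1}(1+\lambda)<1$. Much deeper chains can still form, but most of their tiers have a dominant firm. Our main result concerns congestion costs $\gamma$ with $(1-\lambda)^2\ll\gamma\ll1-\lambda$. In this range, the largest equilibrium depth, over all tier sizes and linking costs, is
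$$(1+o(1))\,\frac{1}{1-\lambda}\ln\frac{1-\lambda}{\gamma}.$$
For $\lambda\ge1/2$, we also give a bound that holds for all costs and is logarithmic in the number of firms per tier.

## 1. Introduction

A product may pass through many independent firms before it reaches a consumer. Each of them can fail, each chooses its own suppliers, and each can refuse to operate. A long chain exists only if all of these choices fit together.

Amelkin and Vohra (2019a) study such choices under yield uncertainty and market-clearing prices. With two tiers, they find that retailers herd on one supplier, unless congestion spreads them out into a resilient network. Their game is defined for any number of tiers. We ask: *how deep can a chain formed in this game be, and can a deep chain remain diversified?*

One might expect each added tier to repeat the two-tier outcome. However, a middle tier earns the difference between two revenues, so expected revenue must rise at every step downstream, while expected output falls. Herding, which helps a buyer, also destroys the margin of its supplier.

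Write $\delta=1-\lambda$, and suppose that links have a positive cost. We have three main findings.

▷ *Without congestion, no chain with three or more tiers forms* (Theorem 1). Retailers herd on a single supplier, who then cannot pay for a link of its own.

▷ *Diversification has a sharp depth limit* (Theorems 2 and 3). If $\lambda^{T-1}(1+\lambda)>1$, large regular networks without diamonds are equilibria for suitable costs. If the inequality is reversed, some firm holds a market share bounded away from zero, whatever the costs. In every non-empty equilibrium, the shares not held by each tier's largest firm sum to less than $1/\delta$ over the whole chain.

▷ *Concentrated chains go deeper, by a logarithmic factor* (Theorems 4 and 5). The diversified limit is about $(\ln2)/\delta$ tiers. When $\delta^2\ll\gamma\ll\delta$, the largest depth over all tier sizes and linking costs is asymptotic to $\delta^{-1}\ln(\delta/\gamma)$. It is attained by a line of dominant firms alongside a fringe of small ones that widens downstream.

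Sec. 2 reviews related work and Sec. 3 states the model. Sec. 4 treats chains without congestion, and Sec. 5 treats chains with it.

## 2. Prior Work

Our question involves three features: firms choose their links, disruptions pass through arbitrarily many tiers, and prices respond to realized output. Table 1 places the closest papers.

| Paper | Chosen links | Many tiers | Output-dependent prices |
|---|:-:|:-:|:-:|
| Present work | + | + | + |
| Amelkin and Vohra (2019a) | + | ± | + |
| Bimpikis et al. (2019) | − | + | + |
| Titton (2024) | + | + | − |
| Ang et al. (2017) | + | − | − |

*Table 1. The sign ± marks a feature that is in the model but is only briefly analyzed.*

The model is that of Amelkin and Vohra (2019a), and we borrow two of their ideas. Buyers herd when congestion is cheap, and a firm that is alone in its tier cannot profit. Their Corollary 1 asserts that, without congestion, the non-empty multi-tier equilibria consist of a cone followed by a path. Our Theorem 1 shows that this fails when links are costly. Their condition $\lambda>(\sqrt5-1)/2$ for the profitability of parallel links is the case $T=2$ of our threshold. A companion paper (Amelkin and Vohra 2019b) treats two tiers with posted wholesale prices.

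The price mechanism comes from Bimpikis et al. (2019). Like Corbett and Karmarkar (2001), they study entry into a given number of tiers, without a choice of links. Ang et al. (2017) show that two intermediaries may choose a common supplier. In our deep chains, upstream concentration follows already from the requirement that firms break even.

Elliott et al. (2022) and Titton (2024) derive fragility in deep networks from insufficient investment in sourcing. Levine (2012) determines an optimal chain length by weighing specialization against failure. The limits obtained here come instead from market clearing and from each buyer's option to change suppliers. We know of no earlier bound on equilibrium depth in this game.

## 3. Preliminaries and Notation

**Network:** There are $T\ge2$ finite tiers, and tier 1 consists of $n$ retailers. Every firm $i$ in a tier $t<T$ is a player. It links to a possibly empty set of $d_i$ firms in tier $t+1$. Put $x_{ij}=1/d_i$ if $i$ links to $j$, and $x_{ij}=0$ otherwise. Firms in tier $T$ buy raw material and are not players.

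**Demands:** We normalize total consumer demand to 1, which only rescales the linking cost. Each retailer has demand $D_i=1/n$, and every other firm has demand $D_j=\sum_iD_ix_{ij}$. The total demand of tier $T$ is denoted by $\sigma\le1$.

**Production:** The success indicators $\omega_i$ are independent Bernoulli variables with mean $\lambda\in(0,1)$. Under proportional rationing, firm $i$ receives a fraction $r_i$ of its demand and delivers a fraction $y_i$, where
$$r_i=\sum_jx_{ij}y_j,\qquad y_i=\omega_ir_i,$$
and $r_i=1$ in tier $T$. These *fill rates* do not depend on demands. A player without links delivers nothing, even if it receives orders.

The input of $i$ is $R_i=D_ir_i$ and its output is $Q_i=D_iy_i$. Let $S_t$ be the total output of tier $t$, and put $S_{T+1}=\sigma$. The total input of tier $t$ is $S_{t+1}$, so $\mathbb ES_t=\sigma\lambda^{T-t+1}$.

**Payoffs:** Tier $t$ sells at the price $1-S_t$. A player $i$ in that tier maximizes the expectation of
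$$\pi_i=Q_i(1-S_t)-R_i(1-S_{t+1})-\frac\gamma2\sum_jx_{ij}Q_j^2-c\,d_i .$$
Throughout, $c>0$ and $\gamma\ge0$, and "equilibrium" means pure strategy Nash equilibrium. We write
$$\delta=1-\lambda,\qquad\theta=\frac{\gamma}{2\delta}.$$

**Lemma 1 (Expected Payoff).** *Let player $i$ in tier $t$ have demand $w$, and put $S^{-i}=S_{t+1}-R_i$. Then*
$$\mathbb E\pi_i=\delta w\,\mathbb E\big[r_i\big((1+\lambda)S^{-i}+wr_i-1\big)\big]-\delta\theta\sum_jx_{ij}D_j^2\,\mathbb Ey_j^2-c\,d_i.\tag{1}$$
*A deviation by $i$ changes neither $S^{-i}$ nor the fill rates of tier $t+1$.*

*Proof of Lemma 1:* Given the inputs of tier $t$, expected sales revenue is $\lambda R_i(1-R_i-\lambda S^{-i})$. Subtracting $R_i(1-R_i-S^{-i})$ gives the first term. The rest follows from the definitions. ∎

We call the first term of (1) the *margin*. A player can always secure zero. Hence, in equilibrium, a player with links has a positive margin, and so $D_i>0$ and $\mathbb Er_i>0$. A non-empty equilibrium therefore contains a path from tier 1 to tier $T$, and $\sigma>0$.

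## 4. Depth of Supply Chain Networks Without Congestion

The results of this section also allow a small congestion cost.

**Lemma 2 (Large Firms Single-Source).** *In equilibrium, a player with demand $w\ge\gamma/\delta^2$ has at most one link.*

*Proof of Lemma 2:* Suppose it has $d\ge2$ links, and let $K$ be the average of $\mathbb Ey_j^2$ over its suppliers. Conditioning on their inputs and using convexity gives $\mathbb Er_i^2\le(\lambda+\delta/d)K$.

Let the player keep one link, chosen uniformly at random. By (1), its margin rises on average by
$$\delta w^2(K-\mathbb Er_i^2)\ge\delta^2w^2(1-1/d)K.$$
The demand of the chosen supplier rises by $w(1-1/d)$ and stays at most 1. So congestion rises on average by at most $\gamma w(1-1/d)K$. The player also saves $c(d-1)>0$, so one of these deviations is profitable. ∎

**Theorem 1 (No Third Tier).** *If $T\ge3$ and $\gamma\le\delta^2/n$, there is no non-empty equilibrium.*

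*Proof of Theorem 1:* Put $w=1/n$. By Lemma 2, each retailer has at most one link. Suppose two retailers use different suppliers, with fill rates $y$ and $y'$, and put $K=\mathbb Ey^2+\mathbb Ey'^2>0$. Conditioning on the suppliers' inputs gives $\mathbb E(y-y')^2\ge\delta K$.

Consider the two deviations in which one retailer moves to the other's supplier. By (1), the changes in margin sum to
$$\delta(1+\lambda)w^2\,\mathbb E(y-y')^2>\delta^2w^2K,$$
while the changes in congestion sum to at most $\gamma wK$. One of the deviations is profitable, a contradiction.

So, in a non-empty equilibrium, only one firm $j$ in tier 2 has positive demand. It is a player, since $T\ge3$, and it has a link. But $S^{-j}=0$, so its margin is $-\delta\,\mathbb E[R_j(1-R_j)]\le0$. This is again a contradiction. ∎

## 5. Depth of Supply Chain Networks With Congestion

### 5.1. Revenue Along the Chain

Fix a non-empty equilibrium. Let $s_t$ be the largest demand among the firms of tier $t$ that have positive expected output. Define
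$$V_t=\mathbb E[S_t(1-S_t)],\qquad v_t=\frac{V_t}{\mathbb ES_t},\qquad C_t=\frac{\sum_{i\text{ in tier }t}\mathbb EQ_i^2}{\mathbb ES_t}.$$
Here $V_t$ is the tier's expected revenue and $v_t\ge0$ is its average selling price. The index $C_t$ measures concentration, and $C_t\le s_t$ because $Q_i\le D_i$.

**Lemma 3 (Average Prices).** *In a non-empty equilibrium,*
$$v_t=\lambda v_{t+1}+\delta(1-C_t)\qquad(t\le T),\tag{2}$$
$$\lambda v_t>v_{t+1}+\tfrac\gamma2C_{t+1}^2\qquad(t<T),\tag{3}$$
$$v_t<\lambda^{t-1}/(1+\lambda)\qquad(t\le T).\tag{4}$$

*Proof of Lemma 3:* Conditioning on inputs gives $\mathbb ES_t^2=\lambda^2\mathbb ES_{t+1}^2+\delta\sum_i\mathbb EQ_i^2$. Dividing by $\mathbb ES_t$ yields (2).

The margins of tier $t<T$ sum to $V_t-V_{t+1}$. They cover the tier's congestion costs and at least one linking cost. For $j$ in tier $t+1$ we have $\sum_ix_{ij}\ge D_j\ge Q_j$. Therefore, by Cauchy–Schwarz,
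$$V_t-V_{t+1}>\frac\gamma2\sum_j\mathbb EQ_j^3\ge\frac\gamma2C_{t+1}^2\,\mathbb ES_{t+1},$$
which is (3). Finally, $v_1\le\lambda v_2+\delta<\lambda^2v_1+\delta$ gives (4) for $t=1$, and (3) extends it to all $t\le T$. ∎

### 5.2. Diversified and Concentrated Equilibria

Call a network *$d$-regular* if every tier has $n$ firms and the links between adjacent tiers form $d$-regular bipartite graphs. Call it *diamond-free* if no two distinct directed paths have the same endpoints. The simplest example, with $d=1$, consists of $n$ parallel paths.

**Theorem 2 (Diversified Equilibria).** *Let $\lambda^{T-1}(1+\lambda)>1$ and $d\ge1$. For all large $n$, there are $c,\gamma>0$ under which every diamond-free $d$-regular network is an equilibrium. Every firm in such a network has demand $1/n$.*

*Proof of Theorem 2:* Put $w=1/n$ and consider a player in tier $t$. Each firm in tier $t+1$ is the root of a complete $d$-ary tree of suppliers. Their fill rates thus have a common mean $m=\lambda^{T-t}$ and a common second moment $K\ge\lambda^{2T}$. Each of these fill rates is independent of the input of all but at most $d^{2T}$ firms in tier $t$. By (1), the margin of every non-empty strategy lies within $Bw^2$ of
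$$\delta wm\big((1+\lambda)m-1\big)>0,$$
where $B>0$ depends only on $d$ and $T$.

Let $x^*$ be the player's order vector, and let $x\ne x^*$ have $d'\ge1$ links. Put $\xi=x-x^*$. The deviation raises congestion by
$$\frac\gamma2Kw^2\Big(\sum_jx_j(1+\xi_j)^2-1\Big)\ge\gamma Kw^2\,x\cdot\xi .$$
If the two strategies share $k$ links, then $x\cdot\xi=(d-k)/(dd')$. This is non-negative, and is at least $1/d^2$ when $d'\le d$.

Take $c=2Bw^2$ and $\gamma=2Bd^3\lambda^{-2T}$. If $d'>d$, the extra linking cost offsets any gain in margin. If $d'\le d$, the gain in margin and linking cost is at most $2Bdw^2$, and congestion offsets it. Finally, the margin is of order $w$ and the costs are of order $w^2$, so the payoff is positive for large $n$. ∎

**Theorem 3 (Depth Forces Concentration).** *In every non-empty equilibrium,*
$$\max_{2\le t\le T}s_t>\frac{1-\lambda^{T-1}(1+\lambda)}{(1+\lambda)(1-\lambda^{T-1})},\qquad\text{and}\qquad\sum_{u=t}^T(1-s_u)<\frac{\lambda^{t-1}}{\delta}\quad\text{for all }t\le T.$$

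*Proof of Theorem 3:* Iterating (2) gives $v_2\ge(1-\lambda^{T-1})(1-\max_{t\ge2}s_t)$. Together with (4), this is the first claim. Summing (2) and using (4) gives
$$\delta\sum_{u=t}^T(1-C_u)\le v_t+\delta\sum_{u=t+1}^Tv_u<\lambda^{t-1},$$
which implies the second. ∎

For example, let $\lambda=0.9$. A chain of seven tiers can consist of arbitrarily small firms. With eight tiers, some firm must handle more than 9% of all demand.

### 5.3. Bounding Depth

**Theorem 4 (Upper Bounds on Depth).** *Suppose a non-empty equilibrium with $T$ tiers exists.*

1. *For all tier sizes, $\lambda^{T-1}>\min\{1/20,\ \gamma/(4\delta)\}$.*
2. *If $\lambda\ge1/2$ and every tier has at most $N$ firms, then, whatever the costs, $\lambda^{T}>\min\{\delta/16,\ 1/(1200N)\}$.*

*Proof of Theorem 4:*

*1) Bound in terms of congestion:* Put $Y=\lambda^{1-T}$ and $a_t=\lambda^{1-t}v_t$. Summing (3), and using $C_u^2\ge1-2(1-C_u)$, gives
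$$1>a_1\ge\theta\delta\sum_{u=2}^T\lambda^{1-u}\big(1-2(1-C_u)\big).$$
We have $\delta\sum_{u=2}^T\lambda^{1-u}=Y-1$. By (2) and (4),
$$\delta\sum_{u=2}^T\lambda^{1-u}(1-C_u)=\sum_{u=2}^T(a_u-\lambda^2a_{u+1})\le1+\delta(T-2)\le1+\ln Y.$$
Thus $\theta(Y-3-2\ln Y)<1$. If $Y\ge20$, the factor in parentheses is at least $Y/2$, so $1/Y>\theta/2$.

*2) Bound in terms of width:* If $\gamma>\delta^2/2$, part 1 suffices, so assume $\gamma\le\delta^2/2$. Let $k$ be the least integer with $\lambda^k\le1/5$. Then $\lambda^k>1/10$, and we may assume $T\ge2k+2$.

By (2), $v_{k+1}\ge(1-\lambda^k)\min_{k<u\le2k}(1-s_u)$. By (4), some tier $u\le2k$ therefore has a firm with positive expected output and demand $1-\varepsilon$, where $(1+\lambda)\varepsilon<1/4$. In particular, $\varepsilon<1/6$.

By Lemma 2, this firm has a single supplier. That supplier has positive expected output and at least as much demand, so the argument repeats. We obtain a path of *hubs* up to tier $T$. Put $t=2k$, and let $y$ be the fill rate of the hub in tier $t+1$. It takes values in $\{0,1\}$ and has mean $m=\lambda^{T-t}$.

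Let $i$ be a player in tier $t$, other than the hub, that has links. Suppose it switches to the next hub alone. Its linking cost does not rise, and its congestion cost is at most $\delta\theta m$. Its margin changes by
$$\delta D_i\,\mathbb E\big[(y-r_i)\big((1+\lambda)S^{-i}+D_i(y+r_i)-1\big)\big].$$
When $y=1$, the second factor in the expectation is at least $\lambda-(1+\lambda)\varepsilon\ge1/4$. When $y=0$, it is at most $(1+\lambda)\varepsilon-1\le-1/4$. Equilibrium thus requires $D_i\,\mathbb E|y-r_i|\le4\theta m$.

The players of tier $t$ that have links hold total demand at least $\sigma$. Since $S(1-S)\le|S-y|$ for $S\in[0,1]$,
$$V_{t+1}\le\mathbb E|S_{t+1}-y|\le m(1-\sigma)+4(N-1)\theta m.\tag{5}$$

On the other hand, $V_T\ge\lambda\sigma(1-\sigma)\ge\frac5{12}(1-\sigma)$. For $t<u<T$, the difference $V_u-V_{u+1}$ exceeds the congestion cost of the hub in tier $u$, which is at least $\delta\theta(5/6)^2\lambda^{T-u}$. Summing gives
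$$V_{t+1}>\tfrac5{12}(1-\sigma)+\tfrac{25}{36}\theta(\lambda-m).$$
If $m\le1/(12N)$, then $m\le5/12$ and $\frac{25}{36}(\lambda-m)\ge\frac13-m\ge4(N-1)m$. This contradicts (5). Hence $\lambda^T=m\lambda^{2k}>1/(1200N)$. ∎

Part 2 uses the firms' freedom to change suppliers. Profitability alone would not give such a bound.

**Proposition 1 (Profitable Chains of Any Depth).** *Let $\lambda\ge3/4$. For every $T$, there are $c,\gamma>0$ and a network with two firms per tier in which every player has a positive expected payoff.*

*Proof of Proposition 1:* Each tier has a major and a minor firm. The major firm links to the next major firm, and the minor firm links to both. In tier $t$, the minor firm has demand $\varepsilon=2^{-t}$.

Let $r$ and $r'$ be the input fill rates of the major and minor firms. Both have mean $m=\lambda^{T-t}$, and $r\in\{0,1\}$. The ratio $\alpha_t=\mathbb E[rr']/m$ satisfies $\alpha_T=1$ and $\alpha_t=(1+\lambda\alpha_{t+1})/2$. So $\alpha_t\ge1/(2-\lambda)\ge4/5$, and $\mathbb Er'^2\ge\alpha_t^2m$ by Cauchy–Schwarz.

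By (1), the major firm's margin is $\delta\varepsilon(1-\varepsilon)m((1+\lambda)\alpha_t-1)>0$. The minor firm's margin is at least $\delta\varepsilon m(1.4(1-\varepsilon)+0.64\varepsilon-1)>0$. It remains to take $c$ and $\gamma$ small. ∎

### 5.4. The Deepest Equilibria

Let $T^*(\lambda,\gamma)$ be the largest $T$ for which some tier sizes and some $c>0$ admit a non-empty equilibrium.

**Theorem 5 (Maximal Depth).** *Along any sequence of parameters with $\gamma/\delta^2\to\infty$ and $\gamma/\delta\to0$,*
$$T^*(\lambda,\gamma)=(1+o(1))\,\frac1\delta\ln\frac\delta\gamma .$$
*The lower bound is attained with at most $2\delta/\gamma$ firms per tier.*

The construction runs a line of hubs next to a fringe of small firms. A fringe firm is profitable only while its deliveries are sufficiently correlated with those of the hub. This correlation decays downstream. At intervals, the fringe restores it by placing a small part of its orders with the hub. The difficulty is to make this partial purchase a best response in exactly those tiers.

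*Proof of Theorem 5:* The upper bound follows from Theorem 4(1).

For the lower bound, fix $\eta\in(0,1/10)$ and an integer $b\ge6$. Put $\alpha_*=\frac12+\eta$ and $\rho=b/(b+1)$, so that $\rho\alpha_*+1-\rho\le2/3$. The hypotheses say that $\theta\to0$ and $\delta=o(\theta)$. All estimates below may depend on $\eta$ and $b$, but are uniform over tiers, firms and strategies. We check incentives with $c=0$ and add a small linking cost at the end.

*1) Sizes:* For $0\le j\le J$, define
$$J=\Big\lfloor(1-4\eta)\frac{\ln(1/\theta)}{\ln(1/\rho)}\Big\rfloor,\qquad\mu_j=1-\frac{\rho^{J-j}}3,\qquad\Lambda_j=1+\mu_j-2\alpha_*.$$
Also put
$$w^*(\varepsilon)=\frac{\theta\widehat P^2}{4(2\widehat P-1-\theta/3)},\qquad\text{where }\widehat P=1-\frac\varepsilon3-\frac\theta6 .$$
We claim that there are integers $n,W_0,W_{J+1}$ such that, with $e_j=\rho^jW_0/(2n)$,
$$n=(1+o(1))\frac{\Lambda_0}\theta,\qquad e_0=\Theta(\theta^\eta),\qquad\frac{e_J}{W_{J+1}}=w^*(e_J)\,(1+o(\theta)).\tag{6}$$

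For $\varepsilon=o(1)$, the function $\Phi(\varepsilon)=\varepsilon/w^*(\varepsilon)$ equals $(4+o(1))\varepsilon/\theta$, and $d\ln\Phi/d\ln\varepsilon=1+o(1)$. Let $\zeta$ range over $\lceil\theta^{-\eta}\rceil+[\theta^\eta,2\theta^\eta]$. Then $\Phi(\rho^J/(2\zeta))$ is of order $\theta^{-3\eta}$ and varies by $\Theta(\theta^{-\eta})$. Choose $\zeta$ so that it is an integer, and call this integer $W_{J+1}$.

Modulo 1, the multiples of $\zeta$ advance by a step between $\theta^\eta$ and $2\theta^\eta$. So, among the $\lceil\theta^{-\eta}\rceil+1$ integers starting at $\lceil\Lambda_0/(\theta\zeta)\rceil$, there is a $W_0$ with $W_0\zeta$ within $2\theta^\eta$ of an integer $n$. Then $W_0\zeta/n=1+o(\theta)$, and (6) follows.

For $1\le j\le J$, put $W_j=\lceil e_{j-1}\Lambda_j/\theta\rceil$. All the $W_j$ tend to infinity and are $o(1/\theta)$. Also $n\le1/\theta$ eventually, $e_j=o(1)$, and $\theta=o(e_j)$.

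*2) Network:* Going upstream, the chain consists of segments $0,\dots,J$ and three further tiers. Segment $j$ is a *gate tier* followed by $\ell_j\ge1$ *relay tiers*. The lengths $\ell_j$ are chosen in step 5.

The gate tier of segment 0 consists of the $n$ retailers. Every other tier of segment $j$ has one hub and $W_j$ fringe firms, labeled modulo $W_j$. The links are as follows.

- Every retailer links to the next hub. In addition, $W_0$ of them link to one fringe firm each, all different.
- Every hub in a segment links only to the next hub.
- In a gate tier with $j\ge1$, fringe firm $k$ links to the next hub and to fringe firms $k+1,\dots,k+b$.
- In a relay tier, every fringe firm links to all fringe firms of the next tier.

Tier $T-2$ has a hub and $W_{J+1}$ fringe firms. Tier $T-1$ has two *processors* and $W_{J+1}$ *idle* firms, which have no links. Tier $T$ has two firms, and the processors link to one each. Every firm of tier $T-2$ links to both processors, and each fringe firm there also links to its own idle firm.

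Demands do not depend on the $\ell_j$. Within a tier, all fringe firms have the same demand. Their total is $e_j$ in the relay tiers of segment $j$ and in the tier just upstream of that segment. Call retailers and fringe firms *small*. Every small firm has demand $w=\Theta(\theta)$, and in segment $j$,
$$\theta/w=\Lambda_j+o(1)\ \text{ in the gate tier},\qquad\theta/w\ge\Lambda_j/\rho-o(1)\ \text{ in relay tiers}.\tag{7}$$

*3) Moments:* Consider one of the tiers $2,\dots,T-2$. Let $y_0$ be the fill rate of its hub, $y=(y_1,\dots,y_W)$ those of its fringe, and $z$ their average. Define
$$A=\mathbb Ey_0^2,\qquad\alpha=\frac{\mathbb E[y_0z]}A,\qquad\kappa=\frac{\mathbb Ez^2}A,\qquad\mu=\frac{\mathbb Ez}{\mathbb Ey_0}.$$
In all these tiers, $\mathbb Ey_0=\nu A$ with $\nu=2/(1+\lambda^2)=1+O(\delta)$. In tier $T-2$, we have $\alpha=2\lambda/3$, $\mu=2/3$ and $\kappa=\frac49(\lambda+\delta/W)$.

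Use primes for the next tier downstream, whose fringe firms place a fraction $p\in\{0,1-\rho\}$ of their orders with the hub. Conditioning on inputs gives
$$\alpha'=\lambda\big(p+(1-p)\alpha\big),\qquad\mu'=p+(1-p)\mu,$$
$$0\le\kappa'-\lambda\big(p^2+2p(1-p)\alpha+(1-p)^2\kappa\big)\le2\delta/W'.\tag{8}$$
By induction, $\alpha\le\mu\le1$. This implies
$$p^2+2p(1-p)\alpha+(1-p)^2\alpha\mu\le\big(p+(1-p)\alpha\big)\big(p+(1-p)\mu\big),$$
so a second induction gives
$$\kappa\le\alpha\mu+2/\min_jW_j=\alpha\mu+o(1).\tag{9}$$
Every tier that supplies a tier of segment $j$ has $\mu=\mu_j$.

The joint law of $(y_0,y)$ is invariant under cyclic shifts of the fringe. Hence, if the entries of $\xi$ sum to zero, then
$$\xi\cdot y\ \text{ is orthogonal to }1,\ y_0\text{ and }z,\qquad\mathbb E(\xi\cdot y)^2\le4\delta A\|\xi\|^2.\tag{10}$$
To see the bound, note that the tier's own failures contribute $\delta\,\mathbb Ey_1^2\,\|\xi\|^2\le2\delta A\|\xi\|^2$. Outside gate tiers, all fringe firms have the same input, so there is no other contribution. In a gate tier, the inputs contribute $\lambda^2\mathbb E(\tilde\xi\cdot\tilde y)^2$. Here $\tilde y$ belongs to a relay tier, and $\tilde\xi$ sums to zero and has $\|\tilde\xi\|\le\|\xi\|$. This is again at most $2\delta A\|\xi\|^2$.

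*4) Payoff of a small firm:* Take a small firm in a tier $t\le T-3$, and let the moments refer to tier $t+1$. The other firms order a total of $e=o(1)$ from the fringe and $H=1-w-e$ from the hub. A non-empty strategy places a fraction $p\in\{0,1,\frac12,\frac13,\dots\}$ with the hub.

Up to terms of the form $\xi\cdot y$ with zero-sum $\xi$, we have $r_i=py_0+(1-p)z$ and $S^{-i}=Hy_0+ez$. The two vectors $\xi$ have norms at most $1$ and $w$. Every fringe supplier has demand $O(\theta)$, even after a deviation. Therefore (1) and (10) give
$$\frac{\mathbb E\pi_i}{\delta wA}=u_0+\Xi p-Mp^2+O(\theta^2),\tag{11}$$
where $u_0=2\alpha-\mu+o(1)$ does not depend on the strategy, and
$$\Xi=(1+\lambda)\big(H(1-\alpha)+e(\alpha-\kappa)\big)+2w(\alpha-\kappa)-\nu(1-\mu)-\frac{\theta H^2}w,$$
$$M=2\theta H-wq,\qquad q=1-2\alpha+\kappa\ge0.$$
In particular, $M=O(\theta)$ and
$$\Xi=1+\mu-2\alpha-\theta/w+o(1).\tag{12}$$

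Suppose that $\alpha\ge\alpha_*-o(1)$. Then $q\le1-\alpha_*+o(1)$ by (9), while $\Lambda_j\ge1-\alpha_*+1/15$. By (7), eventually
$$0\le wq\le0.9\,\theta,\qquad\theta\le M\le2\theta.\tag{13}$$

*5) Lengths:* We choose $\ell_J,\ell_{J-1},\dots,\ell_0$ in this order. For $j\ge1$, let $\ell_j$ be the least length at which the fringe firms of the gate tier have $\Xi\ge2(1-\rho)M$. Let $\ell_0$ be the least length at which the retailers with one link have $\Xi\ge\frac32M+\theta/20$.

By (7) and (12), these firms have $\Xi=2(\alpha_*-\alpha)+o(1)$. Just upstream of the segment, $\alpha$ equals $2/3+o(1)$ if $j=J$, and inductively equals $\rho\alpha_*+1-\rho+o(1)$ if $j<J$. Both values exceed $\alpha_*$ by a constant.

By (8), each added relay tier multiplies $\alpha$ by $\lambda$, and changes $\Xi$ and $M$ by $O(\delta)=o(\theta)$. So $\ell_j$ exists, exceeds 1, and satisfies its defining inequality with equality up to $o(\theta)$. The gate tier then faces $\alpha=\alpha_*+o(1)$, with an error that does not depend on earlier segments. By (8), this closes the induction. We conclude that
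$$\alpha_*-o(1)\le\alpha\le\tfrac23+o(1)\quad\text{in tiers }2,\dots,T-2,\tag{14}$$
$$\delta\ell_j=\ln\Big(\rho+\frac{1-\rho}{\alpha_*}\Big)+o(1)\quad\text{for }j<J.\tag{15}$$

*6) Small firms in tiers up to $T-3$:* We first show that changing $p$ lowers the right side of (11) by $\Omega(\theta)$, which dominates the error term.

In a relay tier, (7), (12) and (14) give $\Xi\le-\Lambda_j(1/\rho-1)+o(1)$. Every positive feasible $p$ is at least $\theta$, so $p=0$ is best.

In a gate tier with $j\ge1$, the vertex $\Xi/(2M)$ of the parabola equals $1/(b+1)+o(1)$. By (13), $p=1/(b+1)$ is best.

For a retailer with one link, the vertex exceeds $3/4$ by a constant, so $p=1$ is best. A retailer with two links has $e$ smaller by $w/2$ and $H$ larger by $w/2$. This changes $M$ by $o(\theta)$ and gives
$$\Xi=\tfrac32M+\tfrac\theta{20}-(\theta-wq)+o(\theta).$$
By (13) and $M=2\theta-wq+o(\theta)$, this lies between $\frac56M+\theta/3$ and $\frac32M-\theta/25$. The vertex is inside $(5/12,3/4)$ and bounded away from both ends, so $p=1/2$ is best.

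Next, consider a deviation that keeps $p$ and changes the fringe weights from $x^*$ to $x$. Put $\xi=x-x^*\ne0$. Its entries sum to zero. The margin, divided by $\delta$, changes by
$$w\,\mathbb E\big[(\xi\cdot y)\big((1+\lambda)S_{t+1}-1+\delta R_i\big)\big]+w^2\,\mathbb E(\xi\cdot y)^2,$$
where $S_{t+1}$ and $R_i$ are taken before the deviation. Now $S_{t+1}$ is a combination of $y_0$ and $z$. Moreover, $x^*$ is uniform in a relay tier, and $\|x^*\|\le\sqrt b\,\|\xi\|$ in a gate tier. By (10), the change is $O(\delta w^2A\|\xi\|^2)$.

The deviation uses no more links than before, so $\|x\|\ge\|x^*\|$, and hence $2x\cdot\xi\ge\|\xi\|^2$. Let $F=\Theta(w)$ be the demand of a fringe supplier. The congestion cost, divided by $\delta$, rises by
$$\theta\,\mathbb Ey_1^2\sum_k\big(x_k(F+w\xi_k)^2-x_k^*F^2\big)\ge\theta\,\alpha^2A\,Fw\|\xi\|^2 .$$
Since $\delta=o(\theta)$, the deviation is strictly worse.

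Finally, $p=0$ is always feasible, and $u_0\ge2\eta-o(1)$. So the prescribed strategy has a positive payoff and beats the empty one.

*7) Hubs in tiers up to $T-3$:* Let the hub have demand $1-\varepsilon$, so that $\varepsilon=o(1)$ and $\theta=o(\varepsilon)$. We have $\mathbb E[y_0S^{-i}]\ge\varepsilon\alpha A$. Its prescribed strategy therefore gives
$$\frac{\mathbb E\pi_i}{\delta A}\ge(1-\varepsilon)\big((1+\lambda)\varepsilon\alpha+1-\varepsilon-\nu\big)-\theta\ge(2\eta-o(1))\varepsilon>0.$$

Any other non-empty strategy places at least half of its orders with the fringe. By (10), $\mathbb Ey_1^2=A(\kappa+O(\delta))$. The function $s^2-s$ is convex and non-positive on $[0,1]$. Using (9) and (14), the deviation gives
$$\frac{\mathbb E\pi_i}{\delta A}\le\frac{\mathbb E[r_i^2-r_i]}A+o(1)\le\frac{\kappa-\mu}2+o(1)\le-\frac19+o(1).$$

*8) Tiers $T-2$ and $T-1$:* All first and second moments, including mixed ones, of the fill rates of the processors and the top firms are $1-O(\delta)$.

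A fringe firm in tier $T-2$ has demand $w=(\frac14+o(1))\theta$. The other firms order a total of $P=1-e_J/3-2w/3$ from the processors. Suppose the firm places a fraction $f$ of its orders with $a\in\{1,2\}$ processors, and the rest with idle firms. By (1),
$$\frac{\mathbb E\pi_i}{\delta w}=f\Big(2P-1-\frac{\theta P^2}{4w}\Big)-f^2\Big(\frac{\theta P}a-w\Big)+o(\theta).$$
By (6), the coefficient of $f$ is $\theta/3+o(\theta)$. Up to $o(\theta)$, the payoff is thus $\theta(f/3-f^2/4)$ for $a=2$, and $\theta(f/3-3f^2/4)$ for $a=1$. The best choice is $a=2$ and $f=2/3$, as prescribed. It gives $\theta/9$, and every other feasible choice gives at most $5\theta/48$. Using no processor gives zero.

The hub of tier $T-2$ earns $(\frac13+o(1))\delta e_J>0$. Using a single processor changes its margin by $O(\delta^2)$ and raises its congestion cost by $(\frac34+o(1))\delta\theta$. Using any idle firm makes $f\le2/3$, and the margin becomes $\delta f(f-1+o(1))\le0$.

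A processor has margin $(\frac14+o(1))\delta$, and a non-empty deviation changes it by $O(\delta^2)$. Such a deviation raises its congestion cost from $(\frac14+o(1))\delta\theta$ to at least $(\frac5{16}+o(1))\delta\theta$.

An idle firm has demand $w/3$. By linking, it would earn a margin of $(\frac1{12}+o(1))\delta\theta$ and pay $(\frac14+o(1))\delta\theta$ for congestion. It prefers to stay idle.

*9) Conclusion:* At $c=0$, every deviation is strictly worse, except that a fringe firm of tier $T-2$ is indifferent to replacing its idle supplier by another. That deviation keeps the number of links. The game is finite, so the network is an equilibrium for all small $c>0$. By (15),
$$T\ge\big(1-4\eta-o(1)\big)\,\frac{\ln\big(\rho+(1-\rho)/\alpha_*\big)}{\ln(1/\rho)}\cdot\frac{\ln(1/\theta)}\delta .$$
As $b\to\infty$, the middle factor tends to $(1-2\eta)/(1+2\eta)$. Letting $\eta\to0$ completes the proof. ∎

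**Corollary 1 (Maximal Depth Over All Costs).** *Let $\delta\to0$ and $N=\delta^{-1+o(1)}$. Over all costs and all chains with at most $N$ firms per tier, the largest depth of a non-empty equilibrium is $(1+o(1))\,\delta^{-1}\ln(1/\delta)$.*

*Proof of Corollary 1:* The upper bound is Theorem 4(2). For the lower bound, apply Theorem 5 with $\theta=\max\{1/N,\ \delta\ln(1/\delta)\}$. ∎

### 5.5. Discussion

*A diversified chain ends where revenue stops rising.* With many small firms, output is nearly deterministic, and revenue $S(1-S)$ peaks at $S=1/2$. Once losses bring output near that level, a further tier has no margin. A hub makes output nearly all-or-nothing. This keeps upstream revenue low and leaves room for it to grow over many tiers.

*Congestion both sustains and limits depth.* Without it, small buyers leave for the hub, and a hub without competitors cannot profit. However, the hubs also pay for congestion, and final sales must cover these costs. In the range of Theorem 5, a lower congestion cost allows a deeper chain. At $\gamma=0$, depth falls to at most two.

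## 6. Conclusion

With costly links, the two-tier outcomes of the Amelkin–Vohra game do not repeat along a longer chain. A third tier requires congestion, and diversified equilibria end at $\lambda^{T-1}(1+\lambda)=1$. Deeper chains are concentrated. For $\delta^2\ll\gamma\ll\delta$, their maximal depth is asymptotic to $\delta^{-1}\ln(\delta/\gamma)$.

Two questions remain open. First, our deepest equilibria use firms in one tier that receive orders but choose not to operate, and we do not know whether such firms are needed. Second, for fixed $\lambda\ge1/2$ and arbitrary costs, we have shown that depth is $O(\log N)$. We do not know whether it is bounded independently of $N$.
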